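# Re-bracketing the factorization of a DAG-DNN: representation, exact cost and hardness of evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang factored the all-pair function matrix of a deep neural network on a directed acyclic graph (a DAG-DNN) into lower-triangular matrices. Their entries are non-linear functions, so the product is not associative and has to be evaluated from right to left. We determine what the same factors compute when the parentheses are placed elsewhere. For every graph and every bracketing, the product unfolds into an ordinary network with one neuron for each class of paths under an explicit equivalence relation. For sigmoid arcs with rationally independent slopes, this network is exactly optimal. Any architecture that computes the function, or converges to it, needs at least as many exponentials and logarithms, even if depth is unrestricted and ReLUs, products and all other semialgebraic operations are free. On a fully connected graph, all bracketings give different functions, and their costs range from linear to exponential in the depth. Recovering one arc from an all-pair function matrix can also have exponential cost. For ReLU arcs, evaluating a bracketed product is PSPACE-complete with two nodes per level.

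## 1 Introduction

A network whose arcs carry functions and whose nodes add their inputs can be written as a product of matrices, with composition in place of scalar multiplication. Hwang [1] developed this algebra for arbitrary directed acyclic graphs. He showed that the matrix $\mathbf C$ of the functions between all pairs of nodes factors as

$$\mathbf C=\mathbf B_L(\mathbf B_{L-1}(\cdots(\mathbf B_2\mathbf B_1))),\tag{1}$$

where $\mathbf B_k$ holds the arcs that enter level $k$. He also observed that the product is not associative, and therefore fixed the order shown in (1).

The other orders nevertheless define functions. Suppose that two branches, computing $f_1$ and $f_2$, meet at a node that is followed by an arc $g$. Order (1) gives $g\circ(f_1+f_2)$, whereas the opposite order gives $g\circ f_1+g\circ f_2$. One graph with one set of weights thus carries a Catalan number of possible functions. We ask what these functions are, when two of them coincide, and how large a network must be to compute one of them.

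All three questions are answered by the same combinatorial object. At each level, a bracketing $T$ specifies a stack of earlier levels. A path from the input leaves a *trace*, which consists of its last arc and its positions at the levels on the stack. Let $N(G,T)$ be the number of traces in the graph $G$. We prove the following.

- For arbitrary arc functions, the bracketed product is computed by a network with one neuron per trace (Theorem 5).
- For sigmoid arcs with rationally independent slopes, exactly $N(G,T)$ transcendental operations are needed, regardless of the depth, weights and semialgebraic components of the competing architecture (Theorem 9). The lower bound is unconditional and persists under limits.
- For the same arcs, two bracketings give the same function if and only if they identify the same paths (Theorem 11).

For example, consider a fully connected graph of depth $L$ and fixed width $w\ge2$. The cost is $\Theta(L)$ for order (1), $\Theta(L^{\log_2(w+1)})$ for the balanced bracketing, and $\Theta(w^{L})$ for the opposite order. The lower bounds follow from a result of independent interest: under an explicit condition on the weights, the least order of an algebraic differential equation satisfied by a sigmoid network equals its number of neurons (Theorem 8).

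For ReLU arcs, our lower bounds are complexity-theoretic. Every bracketing with a tall stack can count satisfying assignments, and suitable bracketings can evaluate quantified Boolean formulas. Bracketed products can be simulated on integer inputs by ordinary networks of polynomial description length if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

Section 2 reviews the factorization and earlier work. Section 3 constructs the unfolded network. Section 4 proves its optimality and applies the method to the inversion of $\mathbf C$. Section 5 treats ReLU arcs, and Section 6 concludes.

**Notation:** Bold capitals are matrices of functions. The sigmoid is $\sigma(t)=e^t/(1+e^t)$. Real numbers or real vectors are *rationally independent* if they are linearly independent over $\mathbb Q$.

## 2 Related works

### 2.1 Lower-triangular factorization of DAG-DNNs

We use the setting of [1], with scalar nodes and with addition-nodes as primitives. Let $G$ be a finite directed acyclic graph without parallel arcs, in which every node lies on a path from the input node $I$ to the output node $O\ne I$. The *level* $l(v)$ is the length of a longest path from $I$ to $v$. We put $L=l(O)$ and write $m_k$ for the number of nodes at level $k$. A *jump* is an arc between non-consecutive levels. Each arc $e$ carries a function $\phi_e:\mathbb R\to\mathbb R$.

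Matrices are indexed by nodes. An entry is either a function or the null symbol $\mathbf 0$, which marks the absence of a path. The product is

$$(\mathbf X\mathbf Y)[i,j]=\sum_p\mathbf X[i,p]\circ\mathbf Y[p,j].$$

Terms with a null factor are dropped, and an empty sum is null. The identity $(f+g)\circ h=f\circ h+g\circ h$ holds, but its mirror image does not.

The matrix $\mathbf B_k$ has identity functions on its diagonal and $\mathbf B_k[v,u]=\phi_{u\to v}$ for each arc $u\to v$ with $l(v)=k$. Its other entries are null. Equation (1) is the factorization in [1, Theorem 5].

Related non-linear adjacency matrices appear in [2], and matrices of univariate functions form the layers of Kolmogorov–Arnold networks [3]. Vizuete and Hendrickx [4] study which measurements determine the arc functions of such a graph. These works use the usual order of evaluation.

### 2.2 Non-associative products

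The failure of associativity for matrices over a near-ring is classical [5]. The number of distinct operations obtained by bracketing a product is called its associative spectrum [6]. Johnson and Wakefield [7] found a one-sided Möbius inversion in a different non-associative near-ring, and Veit et al. [8] interpreted residual networks as collections of paths. To our knowledge, neither the network size nor the evaluation complexity of a re-bracketed product has been studied.

### 2.3 Minimality of sigmoid networks

The closest results to our lower bound concern identifiability. Fefferman [9] showed that a generic fully connected tanh network is determined by its function, up to symmetries. Vlačić and Bölcskei [10] extended this to irreducible, non-degenerate networks on arbitrary graphs. These theorems yield minimality among networks with the same activation function. They do not cover mixed architectures, where minimality can fail. For example, $\sum_{k=1}^n\sigma(kx)$ is a rational function of the single exponential $e^x$.

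Our lower bound covers mixed architectures and their limits. It uses the familiar fact that sigmoid neurons satisfy a triangular system of differential equations [11]. The use of differential algebra to study expressions in exponentials and logarithms also has a long history [12, 13]. We rely on the following theorem, and we borrow from its proof the differential forms $d\eta/\eta-dz$ and the reduction to constant coefficients.

**Theorem 1** (Ax [14]). *Let $z_1,\dots,z_n$ be real analytic functions on an interval, with no non-trivial rational linear combination constant. Then $\mathbb R(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

## 3 Representation of bracketed products using traces

Let $T$ be a full bracketing of $\mathbf B_L\cdots\mathbf B_1$. We write $\mathbf C_T$ for its value and put $f_T=\mathbf C_T[O,I]$. We call (1) the *canonical* bracketing and $((\mathbf B_L\mathbf B_{L-1})\cdots)\mathbf B_1$ the *opposite* bracketing.

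### 3.1 Stacks

A sub-product with factors $\mathbf B_b,\dots,\mathbf B_{a+1}$ is said to *cover* the levels $(a,b]$.

**Definition 2.** (i) For $1\le c<L$, multiplication $c$ is the one written between $\mathbf B_{c+1}$ and $\mathbf B_c$. Its left and right operands are denoted by $\mathbf P_c$ and $\mathbf Q_c$.

(ii) The *stack* at level $k$ is $S(k)=\{c:\mathbf B_k\text{ is a factor of }\mathbf P_c\}$.

(iii) The *height* of $T$ is $h(T)=\max_k|S(k)|$.

For $k\ge2$, the canonical bracketing has $S(k)=\{k-1\}$, and the opposite bracketing has $S(k)=\{1,\dots,k-1\}$.

Write $S(k)=\{c_1<\dots<c_h\}$ and $c_0=0$. In descending from the whole product to $\mathbf B_k$, we enter the left operand exactly at multiplications $c_1,\dots,c_h$, in that order. The lower end of the covered range changes only at these steps. Hence

$$\mathbf Q_{c_i}\text{ covers }(c_{i-1},c_i],\qquad c_h=k-1.\tag{2}$$

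If $k'\in(c_{i-1},c_i]$, the descent to $\mathbf B_{k'}$ is the same until multiplication $c_i$, where it enters the right operand. Hence

$$S(k')\cap(0,c_{i-1}]=\{c_1,\dots,c_{i-1}\}.\tag{3}$$

**Lemma 3.** *Let $\mathbf X$ be a sub-product covering $(a,b]$.*

*(i) Its diagonal entries are identity functions. For $j\ne v$, the entry $\mathbf X[v,j]$ is non-null if and only if there is a path from $j$ to $v$ whose nodes after $j$ all have levels in $(a,b]$.*

*(ii) Suppose that $k=l(v)\in(a,b]$, and let $d_1<\dots<d_r$ be the elements of $S(k)$ greater than $a$. Then, with $q_0=j$,*

$$\mathbf X[v,j]=\sum_{q_1,\dots,q_r}\mathbf B_k[v,q_r]\circ\mathbf Q_{d_r}[q_r,q_{r-1}]\circ\cdots\circ\mathbf Q_{d_1}[q_1,q_0].\tag{4}$$

*If $j\ne v$, then $q_r\to v$ is an arc in every non-null term.*

*Proof.* Both parts hold for a single factor. Let $\mathbf X=\mathbf P_c\mathbf Q_c$ and argue by induction.

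(i) Levels increase along paths. A path of the stated kind therefore splits into a part entering levels in $(a,c]$ and a part entering levels in $(c,b]$, either of which may be empty. These are the conditions for a term $\mathbf P_c[v,p]\circ\mathbf Q_c[p,j]$ to be non-null. If $j=v$, acyclicity leaves only $p=v$.

(ii) If $k\le c$, then row $v$ of $\mathbf P_c$ is a row of the identity matrix by (i). Thus $\mathbf X[v,j]=\mathbf Q_c[v,j]$, and the induction hypothesis applies. If $k>c$, then $d_1=c$. We expand $\mathbf P_c[v,q_1]$ in $\sum_{q_1}\mathbf P_c[v,q_1]\circ\mathbf Q_c[q_1,j]$ and use right-distributivity.

Finally, every $\mathbf Q_{d_i}$ covers levels below $k$. In a non-null term, $q_r=v$ therefore forces $q_{r-1}=\dots=q_0=v$. ∎

### 3.2 The unfolded network

**Definition 4.** (i) A *route* is a path that starts at $I$ and has at least one arc.

(ii) Suppose that a route ends with the arc $e$ at level $k$, and let $S(k)=\{c_1<\dots<c_h\}$. Its *trace* is $(e;p_1,\dots,p_h)$, where $p_i$ is its last node of level at most $c_i$.

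(iii) $N(G,T)$ is the number of distinct traces.

Suppose that a route with trace $\tau$ is extended by an arc $e$. By (3), the trace of the extension depends only on $\tau$ and $e$. We denote it by $\tau e$.

**Theorem 5** (Unfolding). *For each trace $\tau$ with last arc $e$, define recursively*

$$y_\tau(x)=\begin{cases}\phi_e(x)&\text{if $e$ leaves $I$},\\[2pt] \phi_e\Big(\sum_{\rho:\ \rho e=\tau}y_\rho(x)\Big)&\text{otherwise.}\end{cases}\tag{5}$$

*Then, for every node $v\ne I$,*

$$\mathbf C_T[v,I]=\sum_{\tau\text{ ending at }v}y_\tau.\tag{6}$$

*In particular, $f_T$ can be computed using additions and $N(G,T)$ evaluations of arc functions.*

*Proof.* Let $e$ be an arc $u\to v$, and let $S(l(v))=\{c_1<\dots<c_h\}$. For a tuple $\tau=(e;p_1,\dots,p_h)$ with $p_0=I$ and $p_h=u$, put

$$s_\tau=\mathbf Q_{c_h}[p_h,p_{h-1}]\circ\cdots\circ\mathbf Q_{c_1}[p_1,p_0],\qquad \tilde y_\tau=\phi_e\circ s_\tau.$$

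By (2) and Lemma 3(i), $s_\tau$ is non-null exactly when $\tau$ is a trace. Equation (4), applied to $\mathbf C_T$, gives (6) with $\tilde y$ in place of $y$. It remains to show that $\tilde y$ satisfies (5).

If $u=I$, then all $p_i$ equal $I$, and $s_\tau$ is the identity. Otherwise, choose $i$ with $l(u)\in(c_{i-1},c_i]$. Then $p_i=\dots=p_h=u$, so

$$s_\tau=\mathbf Q_{c_i}[u,p_{i-1}]\circ\mathbf Q_{c_{i-1}}[p_{i-1},p_{i-2}]\circ\cdots\circ\mathbf Q_{c_1}[p_1,p_0].$$

Expand the first factor by (4). In view of (3), the result is the sum of $\tilde y_\rho$ over the traces $\rho$ that end at $u$ and whose first $i-1$ recorded nodes are $p_1,\dots,p_{i-1}$. These are exactly the traces with $\rho e=\tau$. ∎

For the canonical bracketing, there is one trace per arc, and (5) is the forward pass. For the opposite bracketing, there is one trace per route, and $f_T$ is the sum of the compositions along all paths from $I$ to $O$.

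## 4 The exact cost of a bracketing

### 4.1 Units and differential order

**Definition 6.** (i) An *architecture* is a finite straight-line program with input $x\in\mathbb R$, parameters $\theta\in\mathbb R^p$ and output $g_\theta(x)$. Each step either applies a semialgebraic function to $x$, $\theta$ and earlier values, or applies $\exp$ or $\log$ to an earlier value. We set $\log t=0$ for $t\le0$. Steps of the second kind are called *units*.

(ii) The *cost* of $f$ is the least number of units in an architecture with $g_\theta=f$ for some $\theta$.

(iii) For analytic $f$, its *order* $\operatorname{ord}f$ is the transcendence degree of $\mathbb R(x,f,f',f'',\dots)$ over $\mathbb R(x)$.

Affine maps, ReLU, max-pooling, products, quotients, square roots and comparisons are free in this model. A sigmoid or tanh neuron takes one unit, and a soft-max of $k$ numbers takes at most $k-1$ units.

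If a non-zero polynomial $P$ satisfies $P(x,f,\dots,f^{(m)})=0$, then $\operatorname{ord}f\le m$. To see this, take the first derivative $f^{(r)}$ that is algebraic over $\mathbb R(x,f,\dots,f^{(r-1)})$, so that $r\le m$. Differentiating its minimal equation shows that $\mathbb R(x,f,\dots,f^{(r)})$ contains all later derivatives.

**Lemma 7.** *Let $f$ be analytic on $\mathbb R$. Suppose that an architecture with $m$ units has outputs $g_{\theta_\nu}$ converging pointwise to $f$ on an open interval $J$. Then $\operatorname{ord}f\le m$.*

*Proof.* All values in the program are definable in the real exponential field, which is o-minimal [15]. We use three standard facts about o-minimal structures [16]:

- A definable function of one variable is $C^r$, with locally constant sign, outside a finite set.
- The finite sets in a definable family have bounded size.
- The domain of a semialgebraic function has a finite semialgebraic partition such that, on each part, the function is the restriction of a $C^1$ semialgebraic function on an open set.

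*Step 1: An equation of bounded degree.* Let $\eta=(\eta_1,\dots,\eta_m)$ be the outputs of the units. Call a family of functions of $x$ *tame* if there is a semialgebraic $R$ such that, for each $\theta$, its member equals $R(\theta,x,\eta)$ at all but finitely many $x$.

Fix $\theta$. Near all but finitely many $x$, the curve $x\mapsto(\theta,x,\eta)$ is $C^1$ and stays in one part of the partition for $R$. The chain rule then gives

$$\frac{d}{dx}R(\theta,x,\eta)=R_0(\theta,x,\eta)+\sum_jR_j(\theta,x,\eta)\,\eta_j',\tag{7}$$

where the semialgebraic functions $R_j$ depend only on $R$.

The argument $\zeta_i$ of unit $i$ is a semialgebraic function of $\theta,x,\eta_1,\dots,\eta_{i-1}$. Outside a finite set, $\eta_i'$ equals $\eta_i\zeta_i'$, $\zeta_i'/\zeta_i$ or $0$, according to the type of the unit and the sign of $\zeta_i$. Applying (7) to $\zeta_i$ shows by induction that every $\eta_i'$ is tame. By (7) again, derivatives of tame families are tame.

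Thus there is a semialgebraic map $\Phi$ such that, for each $\theta$ and all but finitely many $x$,

$$(x,g_\theta,g_\theta',\dots,g_\theta^{(m)})=\Phi(\theta,x,\eta).$$

The set $Z_\theta=\Phi(\{\theta\}\times\mathbb R^{m+1})\subseteq\mathbb R^{m+2}$ has dimension at most $m+1$, so its interior is empty. The family $(Z_\theta)$ is described by signs of finitely many polynomials $p_j(\theta,\cdot)$. Let $P_\theta$ be the product of those that are not identically zero at the given $\theta$. A point of $Z_\theta$ at which $P_\theta\ne0$ would be interior. Hence $P_\theta$ vanishes on $Z_\theta$. Its degree is bounded independently of $\theta$, and we normalize its coefficient vector to length one.

*Step 2: Passage to the limit.* A number of points bounded independently of $\theta$ divides $\mathbb R$ into intervals on which $g_\theta$ is $C^{m+1}$ and each derivative of order at most $m+1$ has constant sign. By continuity, the equation of Step 1 holds throughout each interval.

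Pass to a subsequence along which the division points converge in $[-\infty,\infty]$. Some open interval $J'\subseteq J$ then contains no division point for large $\nu$. Passing to a further subsequence, we may assume that the signs on $J'$ do not depend on $\nu$, and that $P_{\theta_\nu}\to P\ne0$.

For each $j<m$, the functions $g_{\theta_\nu}^{(j)}$ are all convex or all concave on $J'$. When differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge to its derivative [17, Theorem 25.7]. By induction, $g_{\theta_\nu}^{(j)}\to f^{(j)}$ on $J'$ for all $j\le m$. Therefore $P(x,f,\dots,f^{(m)})=0$ on $J'$, and by analyticity on $\mathbb R$. ∎

### 4.2 The order of a sigmoid network

Consider a sigmoid network on an arbitrary acyclic graph:

$$z_i=b_i+W_{i0}x+\sum_{1\le j<i}W_{ij}y_j,\qquad y_i=\sigma(z_i),\qquad f=\sum_{i=1}^n\lambda_iy_i.\tag{8}$$

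The *weight vector* of neuron $i$ is $(W_{i0},\dots,W_{in})$, where $W_{ij}=0$ for $j\ge i$. We say that neuron $i$ *reaches the output* if there is a sequence $i=i_1<\dots<i_r$ with $W_{i_2i_1}\cdots W_{i_ri_{r-1}}\lambda_{i_r}\ne0$.

**Theorem 8** (Order equals size). *Suppose that the weight vectors in (8) are rationally independent and that every neuron reaches the output. Then $x,y_1,\dots,y_n$ are algebraically independent over $\mathbb R$, and $\operatorname{ord}f=n$.*

*Proof.* Put $\eta_i=e^{z_i}$, so that $\mathbb R(\eta_i)=\mathbb R(y_i)$.

*Step 1: Independence.* Suppose that $x,y_1,\dots,y_{i-1}$ are algebraically independent. The hypothesis on the weight vectors then shows that no non-trivial rational combination of $z_1,\dots,z_i$ is constant. These functions and their exponentials lie in $\mathbb R(x,y_1,\dots,y_i)$. By Theorem 1, this field has transcendence degree $i+1$. The first assertion follows by induction.

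*Step 2: A derivation that annihilates $f$.* The fields

$$\mathbb F=\mathbb R(x,f,f',\dots)\ \subseteq\ \mathbb K=\mathbb R(x,y_1,\dots,y_n)$$

are closed under $D=d/dx$, and $\operatorname{ord}f\le n$. Suppose that the inequality is strict. Then $\mathbb K$ is transcendental over $\mathbb F$, so the $\mathbb K$-vector space $V$ of derivations of $\mathbb K$ vanishing on $\mathbb F$ is non-zero. If $\delta\in V$, then $[D,\delta]=D\delta-\delta D$ also belongs to $V$.

Define a $\mathbb K$-linear map $\omega:V\to\mathbb K^n$ by

$$\omega_i(\delta)=\frac{\delta\eta_i}{\eta_i}-\delta z_i.$$

It is injective, because $\omega(\delta)=0$ implies $\delta z_i=0$ and $\delta\eta_i=0$ by induction on $i$. Since $D\eta_i/\eta_i=Dz_i$, we have

$$\frac{[D,\delta]\eta_i}{\eta_i}=D\Big(\frac{\delta\eta_i}{\eta_i}\Big)-\delta Dz_i,\qquad\text{and hence}\qquad\omega_i([D,\delta])=D\,\omega_i(\delta).$$

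Thus $\omega(V)$ is a non-zero subspace closed under coordinate-wise differentiation. Choose a non-zero $\gamma=\omega(\delta)$ of minimal support, scaled so that one coordinate is $1$. Then $D\gamma$ has smaller support and must vanish. Therefore $\gamma\in\mathbb R^n\setminus\{0\}$.

*Step 3: Expansion over paths.* Put $t_i=y_i(1-y_i)$. By the definition of $\gamma$,

$$\delta y_i=t_i\,\frac{\delta\eta_i}{\eta_i}=t_i\Big(\gamma_i+\sum_{1\le j<i}W_{ij}\,\delta y_j\Big).$$

Solving this recursion gives

$$0=\delta f=\sum_{r\ge1}\ \sum_{i_1<\dots<i_r}\gamma_{i_1}W_{i_2i_1}\cdots W_{i_ri_{r-1}}\lambda_{i_r}\;t_{i_1}\cdots t_{i_r}.$$

The $t_i$ are algebraically independent by Step 1, and different sequences give different monomials. Every coefficient therefore vanishes. Since every neuron reaches the output, we obtain $\gamma=0$, a contradiction. ∎

### 4.3 Optimality and uniqueness of the unfolded network

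We call a system of arc functions *generic sigmoid* if $\phi_e(t)=\sigma(a_et+b_e)$ and the slopes $a_e$ are rationally independent. The biases are arbitrary. Almost every choice of slopes qualifies, and square roots of distinct primes give an explicit example.

**Theorem 9** (Exact cost). *For every graph $G$ with generic sigmoid arcs and every bracketing $T$,*

$$\operatorname{cost}(f_T)=\operatorname{ord}f_T=N(G,T).$$

*Moreover, for every architecture with fewer than $N(G,T)$ units and every open interval $J$,*

$$\inf_\theta\ \sup_{x\in J}|g_\theta(x)-f_T(x)|>0.$$

*Proof.* Order the traces by the levels at which they end. Theorem 5 expresses $f_T$ in the form (8) with $N(G,T)$ neurons, which gives the upper bound on the cost. Every neuron reaches the output, since every route extends to $O$.

A trace $\tau$ with last arc $e(\tau)=e$ has weight vector $a_e\chi_\tau$. Here $\chi_\tau$ is the indicator vector of the input coordinate if $e$ leaves $I$, and of $\{\rho:\rho e=\tau\}$ otherwise. An arc leaving $I$ has only one trace. Hence, for each fixed $e$, the vectors $\chi_\tau$ have non-empty, pairwise disjoint supports.

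Suppose that $\sum_\tau q_\tau a_{e(\tau)}\chi_\tau=0$ with rational $q_\tau$. Applying the independence of the slopes in each coordinate gives $\sum_{e(\tau)=e}q_\tau\chi_\tau=0$ for every $e$. By disjointness, all $q_\tau$ vanish.

Theorem 8 now gives $\operatorname{ord}f_T=N(G,T)$. Both lower bounds follow from Lemma 7. ∎

**Corollary 10.** *Suppose that the arcs are generic sigmoid.*

*(i) Replacing a sub-product $\mathbf X(\mathbf Y\mathbf Z)$ with $(\mathbf X\mathbf Y)\mathbf Z$ never decreases the cost. The least cost is the number of arcs, attained by the canonical bracketing. The greatest is the number of routes, attained by the opposite bracketing.*

*(ii) If $G$ has no jumps and consecutive levels are fully connected, then*

$$\operatorname{cost}(f_T)=\sum_{k=1}^L m_k\prod_{c\in S(k)}m_c.\tag{9}$$

*Proof.* (i) The replacement enlarges one left operand from $\mathbf Y$ to $\mathbf X\mathbf Y$ and leaves the sets of factors in the other left operands unchanged. Stacks can therefore only grow. There is always at least one trace per arc and at most one per route.

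(ii) The end node and the recorded nodes of a trace can be chosen freely, and they determine its last arc. ∎

When $m_1=\dots=m_{L-1}=w$, the cost lies between $w^{h(T)}$ and $Lw^{h(T)+1}$. For the balanced bracketing with $L=2^r$, the number $|S(k)|$ is the binary digit sum of $k-1$. For $L\ge2$, equation (9) gives the following values.

| Bracketing | Height | Exact cost |
|---|---|---|
| Canonical | $1$ | $(L-2)w^2+2w$ |
| Balanced, $L=2^r$ | $r$ | $w(w+1)^r-(w-1)w^r$ |
| Opposite | $L-1$ | $w^{L-1}+\sum_{k=1}^{L-1}w^k$ |

The function $f_T$ determines not only the number of traces, but also which routes share a trace.

**Theorem 11** (Classification). *For generic sigmoid arcs, $f_T=f_{T'}$ if and only if $T$ and $T'$ induce the same partition of the routes by trace. In particular, in the setting of Corollary 10(ii) with $m_1,\dots,m_{L-1}\ge2$, all $\frac1L\binom{2L-2}{L-1}$ bracketings give different functions.*

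*Proof.* Equations (5) and (6) depend only on the partition, which proves sufficiency.

Suppose that $f_T=f_{T'}=f$, and put $N=\operatorname{ord}f$. By Theorems 8 and 9, the neurons of both unfolded networks are algebraic over $\mathbb R(x,f,f',\dots)$. Together with $x$, they generate a field of transcendence degree $N+1$ over $\mathbb R$.

Let $z'$ be the argument of a sigmoid in the network for $T'$. Apply Theorem 1 to $z'$ and the $N$ arguments $z_\tau$ in the network for $T$. Some non-trivial rational combination of them must be constant. No such combination exists among the $z_\tau$ alone. Thus $z'$ is a constant plus a rational combination of the $z_\tau$.

We now induct on the level $k$ at which routes end. Suppose that the partitions agree below level $k$. By (5), the corresponding neurons are the same functions. Let $\tau'$ be a $T'$-trace whose last arc $e$ enters level $k$. Comparing coefficients of the independent functions $x$ and $y_\tau$ gives

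$$a_e\chi'_{\tau'}=\sum_\tau q_\tau a_{e(\tau)}\chi_\tau,\qquad q_\tau\in\mathbb Q.$$

By independence of the slopes, $\chi'_{\tau'}=\sum_{e(\tau)=e}q_\tau\chi_\tau$. Hence every $T'$-class of routes with last arc $e$ is a union of $T$-classes. By symmetry, the classes coincide.

For the last assertion, note that the stacks determine the bracketing. Indeed, the outermost multiplication in a sub-product covering $(a,b]$ is the least element of $S(b)$ greater than $a$. For $T\ne T'$, some level $c$ therefore belongs to exactly one of their stacks at some level $k$. Since $k-1$ belongs to both, $c<k-1$. Two routes ending at level $k$ that differ only at level $c$ are then separated by exactly one of the partitions. ∎

### 4.4 Recovering arcs from the all-pair function matrix

Hwang [1, Remark 1] observes that $\mathbf C$ determines the network. The preceding results quantify the cost of this recovery.

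Take the complete acyclic graph on nodes $0,\dots,L$, and let $\mathbf A[i,j]$ be the function on the arc $j\to i$. Its all-pair function matrix satisfies

$$\mathbf C[i,j]=\mathbf A[i,j]+\sum_{j<p<i}\mathbf A[i,p]\circ\mathbf C[p,j]\qquad(i>j).\tag{10}$$

The entries of either matrix below the diagonal may be prescribed freely, and (10) then determines those of the other.

**Corollary 12.** *If the functions $\mathbf A[i,j]$, $i>j$, are generic sigmoid, then $\mathbf C[L,0]$ has cost $\binom{L+1}2$. If instead the functions $\mathbf C[i,j]$, $i>j$, are generic sigmoid, then $\mathbf A[L,0]$ has cost $2^L-1$.*

*Proof.* The first assertion is Theorem 9 for the canonical bracketing. For the second, solve (10) for $\mathbf A[i,j]$. Induction on $i-j$ and right-distributivity give an analogue of Hall's chain formula for the Möbius function:

$$\mathbf A[i,j]=\sum_{j=p_0<\dots<p_r=i}(-1)^{r-1}\,\mathbf C[p_r,p_{r-1}]\circ\cdots\circ\mathbf C[p_1,p_0].$$

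Up to the signs of its output weights, $\mathbf A[L,0]$ is thus the unfolded network for the opposite bracketing of the complete graph with arc functions $\mathbf C[i,j]$. Those signs do not affect the proof of Theorem 9. The routes correspond to the non-empty subsets of $\{1,\dots,L\}$. ∎

**Remark 1.** Equation (10) says that $(\mathbf I-\mathbf A)\mathbf C=\mathbf I$, and $\mathbf I-\mathbf A$ is the inverse constructed in [1, Theorem 5]. It is stated there to be two-sided, but in general it is only a left inverse. On the path $0\to1\to2$, with the identity followed by ReLU,

$$\big(\mathbf C(\mathbf I-\mathbf A)\big)[2,0](x)=\operatorname{ReLU}(x)+\operatorname{ReLU}(-x)=|x|.$$

The factorization (1) is unaffected.

## 5 Bracketings of ReLU networks

Piecewise linear functions are free in Definition 6, so ReLU networks require a different measure of cost. In an *integer network*, every arc carries $t\mapsto at+b$ or $t\mapsto\operatorname{ReLU}(at+b)$, with integers $a,b$ written in binary. We call the network *narrow* if it has no jumps and at most two nodes per level.

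**Theorem 13** (Hardness of evaluation). *(i) Given an integer network, a bracketing $T$ and an integer $x$, of total description length $s$, one can compute $f_T(x)$ in time $N(G,T)\,s^{O(1)}$. One can also compute it in space $s^{O(1)}$.*

*(ii) Given a 3-CNF formula with $n$ variables and $r$ clauses, and any bracketing $T$ with $h(T)\ge2n+4r+2$, one can construct in polynomial time a narrow integer network for which $f_T(0)$ is the number of satisfying assignments.*

*(iii) Given a prenex quantified 3-CNF formula $\Psi(\xi)$ with free Boolean variables $\xi$, one can construct in polynomial time a narrow integer network, a bracketing $T$ and an integer affine form $\ell$ with $f_T(\ell(\xi))=\Psi(\xi)$ for all $\xi$. Consequently, deciding whether $f_T(0)>0$ is PSPACE-complete for narrow integer networks.*

*Proof.* (i) There are at most $2^s$ routes. Each level of (5) therefore adds $O(s)$ bits to the largest value, so all values have polynomial length. Generating traces level by level through $\tau\mapsto\tau e$ gives the time bound. For the space bound, evaluate (5) depth-first. The recursion has depth at most $L$, and Lemma 3(i) gives a polynomial-time test of whether a tuple is a trace.

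For (ii) and (iii), we adapt the textbook reduction from 3-SAT to subset sum [18]. Number the clauses from $0$ to $r-1$. For variable $i$ and $\beta\in\{0,1\}$, let

$$d_i^\beta=\sum_j8^j\cdot\#\{\text{literals of clause $j$ made true by setting variable $i$ to $\beta$}\}.$$

For each clause $j$, add two slack variables, with $(d^0,d^1)=(0,8^j)$ and $(d^0,d^1)=(0,2\cdot8^j)$. Put $K=4\sum_j8^j$. No carries occur in a sum $\sum_id_i^{\beta_i}$. A satisfying assignment has exactly one extension to the slack variables with sum $K$, and any other assignment has none.

We use two components.

- The *diamond* of variable $i$ has two levels. Its first arcs compute $t+d_i^0$ and $t+d_i^1$, and identity arcs then join the two branches.
- The *tester* consists of two internally disjoint paths of three arcs. They compute $H(t-K+1)$ and $-H(t-K)$, where $H(t)=\operatorname{ReLU}(1-\operatorname{ReLU}(1-t))$. On integers, $H$ is the indicator of $t\ge1$, so the sum of the two paths is the indicator of $t=K$.

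In a graph without jumps, Lemma 3(i) shows that a sub-product $\mathbf P_c\mathbf Q_c$ covering $(a,b]$ satisfies

$$(\mathbf P_c\mathbf Q_c)[v,j]=\sum_{l(p)=c}\mathbf P_c[v,p]\circ\mathbf Q_c[p,j]\qquad(l(j)=a,\ l(v)=b).\tag{11}$$

(ii) Put $h=h(T)$. Connect all $n+2r$ diamonds in series, followed by the tester. This takes $2n+4r+3\le h+1$ levels of arcs. Add identity arcs at the input to obtain exactly $h+1$ levels. At $x=0$, the sum of the compositions along all input-output paths is the number of satisfying assignments.

Choose $k$ with $S(k)=\{c_1<\dots<c_h\}$, and stretch the network as follows. For $i\le h$, place its $i$-th level of arcs at level $c_{i-1}+1$, and prolong each end node by identity arcs up to level $c_i$. Place the last level of arcs at level $k$, ending at a node $v$. Join $v$ to $O$ at level $L$ by a chain of identity arcs.

By (11), the block of $\mathbf Q_{c_i}$ from level $c_{i-1}$ to level $c_i$ is the matrix of the $i$-th level of the unstretched network. Equation (4) then shows that $\mathbf C_T[v,I]$ is the required sum over paths. By (5) and (6), the final identity arcs preserve this sum.

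(iii) Quantify the slack variables existentially, inside all other quantifiers. Begin with the tester in the canonical bracketing, and process the quantified variables from the innermost outward.

Suppose that the current bracketed product $\mathbf X$ computes $g$, which takes values in $\{0,1\}$ on integers. Attach the diamond of the next variable $i$ at the input, and let $\mathbf D_1,\mathbf D_2$ be its two factors. At the output, attach a chain with product $\mathbf Y$ that computes $\psi$. We take $\psi=H$ for an existential quantifier and $\psi(t)=\operatorname{ReLU}(t-1)$ for a universal one. By (11), the bracketing $\mathbf Y((\mathbf X\mathbf D_2)\mathbf D_1)$ computes

$$t\mapsto\psi\big(g(t+d_i^0)+g(t+d_i^1)\big),$$

which is the required disjunction or conjunction. Each quantifier adds at most four levels. Finally, set $\ell(\xi)=\sum_id_i^{\xi_i}$, where the sum runs over the free variables.

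Truth of closed quantified 3-CNF formulas is PSPACE-complete [19]. Together with (i), this proves the last assertion. ∎

For narrow networks, part (i) gives time $2^{h(T)}s^{O(1)}$. By part (ii) and the sparsification lemma [20], time $2^{o(h(T))}s^{O(1)}$ is impossible under the exponential time hypothesis. Part (ii) also shows that evaluation is #P-hard for the opposite bracketing. In contrast, an *ordinary* network, meaning one in the canonical bracketing, can be evaluated in polynomial time.

**Corollary 14.** *The following are equivalent.*

*(a) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*(b) For every bracketed integer network of description length $s$, there is an ordinary ReLU network with rational weights and description length $s^{O(1)}$ that is within $1/3$ of $f_T(x)$ at all integers $|x|\le2^s$.*

*Proof.* Assume (b). For each input length, a language in PSPACE is described by a polynomial-size formula $\Psi(\xi)$ [19]. In Theorem 13(iii), we have $0\le\ell(\xi)<K\le2^s$. The ordinary network supplied by (b) can therefore serve as advice. It can be evaluated in polynomial time, because the product of the denominators of its parameters is a common denominator for all its values.

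Assume (a). By Theorem 13(i), polynomial-size Boolean circuits compute the bits of the positive and negative parts of $f_T(x)$ from the bits of $x+2^s$. An ordinary network extracts the latter bits, from highest to lowest, using the tests $H(t-2^j+1)$ and subtraction. It simulates a NAND gate by $1-\operatorname{ReLU}(p+q-1)$, and it recovers $f_T(x)$ as a linear combination of the output bits. ∎

## 6 Conclusions

Every bracketing of the lower-triangular factorization of a DAG-DNN defines an equivalence relation on the paths from the input. For generic sigmoid arcs, this relation and the resulting function determine each other, and the number of classes is exactly the number of transcendental operations required. The canonical order is the cheapest, and other orders can be exponentially more expensive with the same weights. For ReLU arcs, moving parentheses raises the complexity of evaluation from polynomial time to PSPACE-completeness.

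Two limitations remain. The approximation gap in Theorem 9 is positive but not quantified. The lower bounds for ReLU arcs are conditional, and Corollary 14 shows that an unconditional super-polynomial bound in its setting would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.
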